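# Linear-Time Weak Recovery Down to the Threshold in the Sparse Two-Community Geometric SBM, in Every Dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-community Geometric Stochastic Block Model (GSBM) with bounded average degree. The vertices form a Poisson process of intensity $\lambda$ in a cube in $\mathbb R^d$, and their positions are observed. Two vertices within distance one are joined with probability $a$ if their labels agree and $b$ otherwise. Weak recovery asks for a labeling that beats random guessing by a constant margin, with probability tending to one. It has a threshold $\lambda_c$ whose value is unknown. For every $d\geq2$ and all distinct $a,b\in(0,1)$, we prove that a linear-time algorithm achieves weak recovery at every $\lambda>\lambda_c$. For all but countably many such $\lambda$, the algorithm comes arbitrarily close to the optimal accuracy, which equals that of a genie-aided estimator told all faraway labels. The constant in the running time depends on the parameters and is not explicit. The proof converts an arbitrary successful estimator into a finite-size criterion, using a zero–one law for events of posterior probability close to one.

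## 1 Introduction

In the sparse Stochastic Block Model (SBM) with two symmetric communities, the labels can be estimated efficiently as soon as they can be estimated at all [17, 19, 20]. This was proved by computing the threshold: the graph is locally a tree, and both the converse and the algorithms reach the Kesten–Stigum bound.

The Geometric Stochastic Block Model (GSBM) of Sankararaman and Baccelli [22] places the vertices in Euclidean space and connects only nearby pairs, so its graphs have many short cycles. At logarithmic degree it is well understood. Gaudio, Niu, and Wei [13] found a linear-time algorithm that attains the threshold for exact recovery, and that threshold is determined by a genie-aided test at a single vertex.

Much less is known at bounded degree. Abbe, Baccelli, and Sankararaman [1] showed that weak recovery has a nontrivial threshold $\lambda_c$ when $d\ge2$, and gave an efficient algorithm for sufficiently large $\lambda$. Like a percolation threshold, $\lambda_c$ is not expected to have a closed form. This leaves two questions. Can an efficient algorithm reach $\lambda_c$? What is the best accuracy above it?

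We answer both for two symmetric communities in a cube, with $d\ge2$ and $a,b\in(0,1)$. A linear-time algorithm succeeds at every $\lambda>\lambda_c$. Outside a countable set of such $\lambda$, the optimal accuracy is the probability of guessing one label when all distant labels are revealed, and it can be approached in linear time. This is a bounded-degree form of the local-to-global amplification found in [13].

Since $\lambda_c$ is unknown, the proof can use only the existence of some successful estimator. That estimator may combine information from the whole graph. We must deduce that windows of bounded size suffice, and that the signs of their estimates can be reconciled. In percolation, the theorem of Grimmett and Marstrand [14] supplies this kind of finite-size criterion. Its proof relies on cluster exploration and positive association, which are not available for our posterior. Earlier results on the absence of computational gaps in lattice inference add side information to the data [8, 9]. We use none.

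Our main tool is a zero–one law. Roughly, if the posterior is nearly certain of some macroscopic statement with non-vanishing probability, then at any larger intensity it is nearly certain of such a statement with high probability. We combine this law with convexity to show that each large box has a bounded list of near-optimal estimates, and that the lists of adjacent boxes match.

**Notation and organization.** We abbreviate "with probability $1-o(1)$" to whp. Constants $C$ may change between lines. We set $\operatorname{sgn}(0)=0$, while $\operatorname{sign}$ and majority votes break ties toward $+1$.

Section 2 states the results. Section 3 gives the algorithm and outlines its analysis. Sections 4 and 5 prove the zero–one law and the finite-size criterion. Sections 6 and 7 analyze the two phases of the algorithm, and Section 8 proves the converse. Related work and open problems follow in Sections 9 and 10.

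## 2 Model and main results

Throughout, $d\ge2$ and distinct $a,b\in(0,1)$ are fixed.

**Definition 2.1.** Let $V$ be a Poisson process of intensity $\lambda$ in $\mathbb R^d$, with independent uniform labels $\sigma_v\in\{\pm1\}$. Two vertices are *visible* to each other if their Euclidean distance is at most one. Given the positions and labels, each visible pair is independently an edge, with probability $a$ if its labels agree and $b$ otherwise. There are no other edges. The observation $G_n$ consists of the positions $V_n=V\cap[0,n^{1/d}]^d$ and the edges among them.

The agreement of an estimate $\widehat\sigma\in\{\pm1\}^{V_n}$ is
$$\operatorname{Agr}(\widehat\sigma,\sigma)=\max_{\tau=\pm1}\frac{|\{v\in V_n:\widehat\sigma_v=\tau\sigma_v\}|}{|V_n|}.$$
An estimator achieves *weak recovery* if $\operatorname{Agr}(\widehat\sigma,\sigma)\ge\alpha$ whp for some constant $\alpha>1/2$. This is called partial recovery in [13]. Define
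$$\lambda_c=\inf\{\lambda:\text{ some estimator achieves weak recovery}\},$$
with no restriction on computation. It is shown in [1] that $0<\lambda_c<\infty$ when $a>b$. The case $a<b$ follows by exchanging edges and non-edges among visible pairs.

We next define the genie. Let $h_v^R$ be the conditional mean of $\sigma_v$ given all positions and edges in $\mathbb R^d$ and all labels outside $v+[-R,R]^d$. By reverse martingale convergence, $h_v=\lim_{R\to\infty}h_v^R$ exists. Writing $\mathbb E^0$ for expectation with a vertex added at the origin, put
$$\alpha^*(\lambda)=\tfrac12\big(1+\mathbb E^0|h_0|\big),\qquad q(\lambda)=\mathbb E^0h_0^2 .$$
Thus $\alpha^*$ is the optimal success probability in the "information flow from infinity" problem of [1]. Thinning and Jensen's inequality show that $\alpha^*$ and $q$ are nondecreasing, so each has at most countably many discontinuities. We write $\alpha^*(\lambda-)$ for the left limit.

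**Theorem 2.2 (Achievability).** *Let $\lambda>\lambda_c$. Then $\alpha^*(\lambda-)>1/2$. For every $\alpha<\alpha^*(\lambda-)$, there is a randomized linear-time algorithm whose output satisfies $\operatorname{Agr}(\widehat\sigma,\sigma)\ge\alpha$ whp.*

**Theorem 2.3 (Impossibility).** *For all $\lambda,\varepsilon>0$, every estimator satisfies $\operatorname{Agr}(\widehat\sigma,\sigma)\le\alpha^*(\lambda)+\varepsilon$ whp.*

Hence the linear-time and information-theoretic thresholds coincide. At every continuity point $\lambda>\lambda_c$ of $\alpha^*$, the optimal agreement is $\alpha^*(\lambda)$. The algorithm depends on $(d,a,b,\lambda,\alpha)$, and our proof gives no explicit bound on its constants. We make no claim about achievability at $\lambda=\lambda_c$.

The algorithm rests on the following fact: above the threshold, the posterior correlation matrix asymptotically has rank one.

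**Theorem 2.4.** *If $\lambda>\lambda_c$ is a continuity point of $q$, then*
$$\frac1{n^2}\,\mathbb E\sum_{u,v\in V_n}\big(\mathbb E[\sigma_u\sigma_v\mid G_n]-h_uh_v\big)^2\longrightarrow0 .$$

We also obtain an analogue of the slab theorem of [14].

**Corollary 2.5.** *If $d\ge3$ and $\lambda>\lambda_c$, then for some fixed width $w$, weak recovery is achievable from the graph in $[0,M]^2\times[0,w]^{d-2}$ as $M\to\infty$.*

## 3 Weak recovery algorithm

### 3.1 The two phases

The algorithm uses constants $\lambda'<\lambda$ and $L$, which are chosen in Section 7. For $x\in\mathbb Z^d$, define the window $W_x=L(x+[0,2)^d)$ and its corner $U_x=L(x+[0,1)^d)$. We use those $x$ for which $W_x$ lies in the observed cube.

**Algorithm 1 (Weak recovery).**

*Phase I: local estimates.*

1. Keep each vertex independently with probability $\lambda'/\lambda$.
2. For each $x$, compute the posterior mean $\Sigma^x$ of $\sigma\sigma^{\mathsf T}$ on the kept vertices of $W_x$, given only the graph on those vertices. Let $y^x(y^x)^{\mathsf T}$ be a best rank-one approximation of $\Sigma^x$. If $W_x$ has more than $2\lambda'(2L)^d$ kept vertices, set $y^x=0$ instead.

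*Phase II: aligning the signs.*

3. For adjacent $x,x'$, set $J_{xx'}=\operatorname{sign}\sum_{v\in W_x\cap W_{x'}}y^x_vy^{x'}_v$.
4. Compute $\widehat\tau=\texttt{Synchronize}(J)$.
5. Give each kept $v\in U_x$ the label $\widehat\tau_x\operatorname{sign}(y^x_v)$. Give all other vertices the label $+1$.

**Algorithm 2 ($\texttt{Synchronize}$).** The input is a sign on each edge of a cubic grid. The integer $D_0$ is a large constant depending on $d$.

1. Cut each axis into intervals with lengths in $[D_0,2D_0)$, which divides the grid into blocks. If the side of the grid is less than $D_0$, use a single block.
2. In each block, choose signs $g_x$ minimizing the number of its edges with $J_{xx'}\ne g_xg_{x'}$. If there is only one block, return $g$.
3. For adjacent blocks $X,X'$, let $J'_{XX'}$ be the majority of $g_xJ_{xx'}g_{x'}$ over the edges between them.
4. Compute $\widehat\tau'=\texttt{Synchronize}(J')$, and return $\widehat\tau_x=g_x\widehat\tau'_X$ for $x\in X$.

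The matrix $\Sigma^x$ depends only on which pairs are visible and which are adjacent. The cap on the number of vertices leaves finitely many such patterns, so each window takes constant time. The grids in Algorithm 2 shrink geometrically. The total time is therefore linear in the size of the input, which is $\Theta(n)$ whp.

### 3.2 Proof outline

**A zero–one law.** We mark a sparse set of about $k$ vertices, called probes. The negative logarithm of a posterior risk concerning their labels drifts upward as vertices are added. The drift controls the variance, so the fluctuations are $o(k)$. Exponential confidence is therefore either typical or has vanishing probability.

**A finite-size criterion.** Consider vectors on the probes whose overlap with the labels is, with near certainty, at least one in absolute value. By convexity, there are only boundedly many well-separated such vectors of nearly minimal norm. The zero–one law makes their number and their spatial overlaps essentially deterministic. This gives lists of estimates that match between adjacent boxes.

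**Phase I.** The matchings carry one sign across an arbitrarily large cube. An entropy bound then shows that the genie's labels reveal almost nothing about a typical vertex beyond this sign. Theorem 2.4 follows.

**Phase II.** Theorem 2.4 makes each $J_{xx'}$ reliable, and a multiscale argument corrects the remaining errors.

## 4 A zero–one law for posterior certainty

In Sections 4 and 5, fix $\lambda_1>\lambda_c$, and fix $\lambda_0<\lambda_1$ at which weak recovery is achievable.

### 4.1 Probes and designs

The *probed model* with parameters $(m,\ell,\beta)$ is defined as follows. Divide $\mathbb R^d$ into cells of side $\ell$, and place one uniformly distributed vertex, a *probe*, in each cell. Add an independent Poisson *background* of intensity $\beta$. Generate labels and edges as in Definition 2.1.

We take $m$ to be a power of two and use $m\ell$ as the unit of length. A *box* is a dyadic cube $2^{-r}(z+[0,1)^d)$ with $r\ge0$ and $z\in\mathbb Z^d$. The unit box $Q_0=[0,1)^d$ contains $k=m^d$ probes. We write $\langle u,t\rangle_B$ for the average of $u_zt_z$ over the probes in $B$, and $\|u\|_B^2=\langle u,u\rangle_B$.

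A *window* $W$ is a finite union of unit boxes. Let $\mathcal P$ be its set of probes, indexed by their cells, and let $s\in\{\pm1\}^{\mathcal P}$ be their labels. The *data* are the positions and edges in $W$, with the probes identified. Let $\mu$ be the posterior law of $s$ given the data.

A *design* consists of a window $W$, a constant $H$, and a sequence of parameters $(m,\ell,\beta,\eta)$ along which
$$m\to\infty,\qquad \ell\ge m,\qquad \beta\ge\lambda_0,\qquad \sup\beta<\lambda_1,\qquad \eta\to0 .$$
Within a design, a *vector* is an element of $[-H,H]^{\mathcal P}$. A property of $t\in\{\pm1\}^{\mathcal P}$ is *certain* if it has $\mu$-probability at least $1-\eta$. A statement is *attainable* if, in some design, it holds with probability bounded away from zero.

We use the following observations freely.

- A subsequence of a design is a design. So a statement that is not attainable fails whp in every design. We may also multiply $H$ and $\eta$ by constants.
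- Any box in $W$ can be made into $Q_0$, by translating and dividing $m$ by a power of two.
- Suppose a data-dependent set contains $s$ whp. By Markov's inequality, it is certain whp for a suitable sequence $\eta$, in the same window or any larger one.
- Vectors with prescribed norms, distances and certain properties can be selected measurably from the data, since $\{\pm1\}^{\mathcal P}$ has finitely many subsets.

### 4.2 Concentration of the posterior risk

**Lemma 4.1.** *Fix $W$, a constant $C_1$, and an interval $I\subset[\lambda_0,\lambda_1]$ of positive length. For each $s$, let $\Phi_s$ be a family of functions $\{\pm1\}^{\mathcal P}\to[e^{-k},\infty)$ containing the constant $1$. Assume that whenever $s,s'$ differ in one coordinate, each $\varphi\in\Phi_s$ has some $\varphi'\in\Phi_{s'}$ with $\varphi'\le C_1\varphi$. Put*
$$F=-\log\inf_{\varphi\in\Phi_s}\mu(\varphi).$$
*For large $m$ and all $\ell\ge m$, there are $\beta\in I$ and $x\in\mathbb R$ such that*
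$$\mathbb P_\beta\big(|F-x|>k^{7/8}\big)\le Ck^{-1/4},$$
*where $C$ does not depend on $m$ or $\ell$.*

*Proof.* Define
$$f=-\log\min\Big\{\inf_{\varphi\in\Phi_s}\frac{\mu(\varphi)}{\mu(s)},\ e^{2|\mathcal P|}\Big\},$$
and let $f_0$ be the same quantity for the family $\{1\}$. Both are bounded in absolute value by $Ck$. We have $F=f-f_0$ unless $\mu(s)<e^{-2|\mathcal P|}$, an event of probability at most $2^{|\mathcal P|}e^{-2|\mathcal P|}$. We will prove
$$\operatorname{Var}_\beta f\le Ck+C\sqrt k\,\frac{d}{d\beta}\mathbb E_\beta f, \tag{4.1}$$
which also applies to $f_0$. Integrating over $I$ gives a $\beta$ at which both variances are at most $Ck^{3/2}$. Chebyshev's inequality then proves the lemma.

*Setup.* Cut $W$ into congruent cubic tiles whose side, in the original length scale, lies in $[1,2]$. Give each tile $c$ an infinite i.i.d. list of labeled points and an independent count $N_c\sim\operatorname{Poisson}(\nu)$, where $\nu=\beta\operatorname{vol}(c)$. The background consists of the first $N_c$ points of each list. Each pair of potential vertices has an independent uniform variable that decides its edge.

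For a configuration $\omega$, let $\omega\pm c$ be obtained by changing $N_c$ by $\pm1$. Put $\partial_cf(\omega)=f(\omega)-f(\omega-c)$, and set this to zero if $N_c=0$. Let $N_c^*$ be the largest count among $c$ and the tiles touching it.

Let $\mathcal L(t)$ be the probability of the observed edges given the positions and the probe labels $t$. Then $e^{-f}$ is a concave increasing function of the ratios $\mathcal L(t)/\mathcal L(s)$. Since $a,b\in(0,1)$, adding a vertex visible to $D$ others multiplies each $\mathcal L(t)$ by a factor in $[e^{-CD},1]$. A vertex sees at most $2^d$ probes, so
$$|\partial_cf|\le C\min(N_c^*,k). \tag{4.2}$$

*Drift.* Condition on $s$ and the data, and add a vertex to $c$. Each ratio $\mathcal L(t)/\mathcal L(s)$ keeps its conditional mean. By concavity, the increment $\Delta=f(\omega+c)-f(\omega)$ satisfies $\mathbb Ee^{-\Delta}\le1$. Hence $\mathbb E\Delta\ge\mathbb E\psi(\Delta)$, where
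$$\psi(x)=e^{-x}-1+x\ge\frac{x^2}{2+|x|}.$$
Differentiating the Poisson weights gives
$$\beta\frac d{d\beta}\mathbb Ef=\nu\sum_c\mathbb E[f(\omega+c)-f(\omega)]\ge\sum_c\mathbb E[N_c\,\psi(\partial_cf)]. \tag{4.3}$$

*Variance.* Apply the Efron–Stein inequality to three kinds of independent groups:

- the position, label and edge variables of a probe, with each probe–probe variable assigned to one endpoint;
- the count and list of a tile;
- the edge variables between two equal or touching tiles.

Resampling a probe changes $f$ by at most $C(1+D+D')$, where $D$ and $D'$ count the vertices it sees before and after. The probes therefore contribute at most $Ck$. A group of either remaining kind has no effect once a corresponding tile is emptied. Thus
$$\operatorname{Var}f\le Ck+C\sum_c\mathbb E\big(f-f|_{N_c=0}\big)^2 .$$
Let $\Delta_i=f|_{N_c=i}-f|_{N_c=i-1}$, which is independent of $N_c$, and let $p_i=\mathbb P(N_c=i)$. We have
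$$\Big(\sum_{i=1}^N\Delta_i\Big)^2\le\sum_{i=1}^N2^{N-i+1}\Delta_i^2,\qquad \sum_{N\ge i}2^{N-i+1}p_N\le2e^{2\nu}p_i .$$
It follows that
$$\operatorname{Var}f\le Ck+C\mathcal E,\qquad\text{where }\mathcal E=\sum_c\mathbb E(\partial_cf)^2<\infty. \tag{4.4}$$

*Crowded tiles.* Call $c$ *regular* if $\min(N_c^*,k)\le\sqrt k\,N_c$, and let $\mathcal E_{\rm reg}$ be the contribution of regular tiles to $\mathcal E$. By (4.2) and (4.3),
$$\mathcal E_{\rm reg}\le C\sqrt k\,\frac d{d\beta}\mathbb Ef.$$
A nonempty irregular tile $c$ touches a tile $c'\ne c$ with $N_{c'}>\sqrt k$. The tile $c'$ is regular in both $\omega$ and $\omega-c$. Moreover,
$$\partial_cf(\omega)=\partial_{c'}f(\omega)-\partial_{c'}f(\omega-c)+\partial_cf(\omega-c').$$
Square this identity, take expectations on the event $\{N_c\ge1,\ N_{c'}>\sqrt k\}$, and sum over touching pairs. Since $p_i/p_{i-1}=\nu/i$, the first two terms contribute at most $C\mathcal E_{\rm reg}$, and the third at most $Ck^{-1/2}\mathcal E$. For large $k$ we obtain $\mathcal E\le C\mathcal E_{\rm reg}$. Together with (4.4), this proves (4.1). ∎

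### 4.3 The zero–one law

Fix an integer $j$ and finitely many boxes. For a tuple of vectors $u=(u_1,\dots,u_j)$, let $T(u,t)$ list all the numbers $\langle u_i,u_{i'}\rangle_B$ and $\langle u_i,t\rangle_B$ for these boxes. For a Borel set $\mathcal A$ of such lists, let $\mathcal A^\delta$ be its closed $\delta$-neighborhood in the supremum norm.

**Proposition 4.2.** *Suppose that in some design a data-dependent tuple $u$ satisfies both of the following with probability bounded away from zero:*

1. *the property $T(u,t)\in\mathcal A$ is certain;*
2. *$T(u,s)\in\mathcal B$.*

*Then for every $\delta>0$ there is a design in which, whp, some tuple satisfies both statements with $\mathcal A^\delta,\mathcal B^\delta$ in place of $\mathcal A,\mathcal B$. This tuple may depend on $s$.*

*Proof.* Let $p_0>0$ bound the given probability from below, and fix a closed interval $I\subset(\sup\beta,\lambda_1)$ of positive length. Fix a large power of two $m'$, and in this proof write $k=(m')^d$. Choose a term $(m,\ell,\beta,\eta)$ of the design sufficiently far along, depending on $m'$, and call it the fine model. The coarse model has parameters $(m',\ell m/m',\beta')$, where $\beta'\in I$. Both models have the same unit of length.

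The coarse model can simulate the fine one. Split its background at random into a process of intensity $\beta$ and a spare process. In each fine cell without a coarse probe, promote a random spare point to a probe. Discard the other spare points. Since $\ell\ge m$, the probability that a required cell has no spare point tends to zero along the design.

Outside that event, the result coincides with a fine model in which the coarse probes are a uniform sample of the fine probes, one per coarse cell, chosen independently. Let $u',s'$ be the restrictions of $u,s$ to the coarse probes.

By Hoeffding's inequality and our choice of the fine model, there is $\kappa\in(0,1)$, independent of $m'$, such that all of the following hold with probability at least $1-e^{-2\kappa k}$:

- the simulation succeeds;
- $\|T(u',s')-T(u,s)\|_\infty\le\delta/2$;
- if statement 1 holds, then $T(u,s)\in\mathcal A$.

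The success of the simulation, the tuple $u'$ and the truth of statement 1 are determined by the coarse data and independent randomness. Let $\mu'$ be the coarse posterior. By Markov's inequality, with probability at least $p_0/2$,
$$\mu'\{t:T(u',t)\notin\mathcal A^\delta\}\le e^{-\kappa k}\quad\text{and}\quad T(u',s')\in\mathcal B^{\delta/2}. \tag{4.5}$$

Let $\Phi_{s'}$ consist of the constant $1$ and, for every tuple $w$ of vectors, the function
$$t\mapsto\exp\Big(\frac{2k}\delta\operatorname{dist}\big(T(w,s'),\mathcal B^{\delta/2}\big)\Big)\Big(\mathbf 1\{T(w,t)\notin\mathcal A^\delta\}+e^{-k}\Big).$$
Changing one label moves $T$ by $O(1/k)$, so Lemma 4.1 applies. By (4.5), for every $\beta'\in I$ we have $F\ge\kappa k-\log2$ with probability at least $p_0/2$. At the intensity supplied by Lemma 4.1, it follows that $F\ge\kappa k/2$ whp as $m'\to\infty$.

On that event, the function associated with some $w$ has $\mu'$-mean at most $e^{-\kappa k/3}$. This forces $T(w,s')\in\mathcal B^\delta$ and $\mu'\{t:T(w,t)\notin\mathcal A^\delta\}\le e^{-\kappa k/3}$. The coarse models, with $\eta=e^{-\kappa k/3}$, form the required design. ∎

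## 5 A finite-size criterion

Let $K$ be a power of two, and divide a box $Q$ into $K^d$ equal boxes $B$. A vector $u$ is *$K$-coherent on $Q$* if it is certain that the numbers $\langle u,t\rangle_B$ are either all at least $1$ or all at most $-1$. Its *cost* on $Q$ is $\|u\|_Q^2$. When no box is named, coherence, cost and distance refer to $Q_0$.

Let $c_K$ be the infimum of all $c$ for which the existence of a $K$-coherent vector of cost at most $c$ is attainable. Then $1\le c_1\le c_2\le c_4\le\cdots$.

### 5.1 There are few near-optimal vectors

**Lemma 5.1.** *We have $c_1<\infty$.*

*Proof.* Take $W=Q_0$, $\beta=\lambda_0$ and $\ell=m^3$. Adding one point to a cell changes the law of its count by $O(\ell^{-d/2})$ in total variation. After we forget which vertices are probes, the model is therefore within $o(1)$ of the GSBM at intensity $\lambda_0$.

A weak recovery estimator thus gives $\widehat\sigma$ whose average product with the labels has absolute value at least some constant $\gamma>0$, whp. All cells contain $(1+o(1))\lambda_0\ell^d$ vertices whp. Given the labeled graph, the probes are independent uniform choices from their cells. By Hoeffding's inequality, $|\langle\widehat\sigma,s\rangle_{Q_0}|\ge\gamma/2$ whp. So the restriction of $2\widehat\sigma/\gamma$ to the probes is $1$-coherent whp. ∎

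**Lemma 5.2.** *If $c_K<\infty$, there is an integer $j_K$ such that the following is not attainable: there exist $j_K$ vectors that are $K$-coherent, have cost at most $c_K+1/32$, and are at pairwise distances at least $1/2$.*

*Proof.* Fix a large integer $p$. If $j_K$ is large enough, Ramsey's theorem shows that any such family contains $u_1,\dots,u_p$ whose squared pairwise distances all lie in one interval $[D,D+1/p]$, with $D\le4(c_K+1)$. Their mean $\bar u$ satisfies
$$\|\bar u\|^2=\frac1p\sum_i\|u_i\|^2-\frac1{2p^2}\sum_{i,i'}\|u_i-u_{i'}\|^2\le c_K-\frac1{32}.$$

With $\mu$-probability at least $1-p\eta$, the labeling $t$ satisfies all $p$ coherence conditions, so it assigns a sign to each $u_i$. Suppose that $z\ge1$ vectors have the minority sign. The means of the two sign classes are at distance at least $2$, since $\|t\|=1$. For coefficients summing to zero,
$$\Big\|\sum_ix_iu_i\Big\|^2=-\frac12\sum_{i,i'}x_ix_{i'}\|u_i-u_{i'}\|^2 .$$
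Applying this to the difference of the two means gives $4\le D/z+2/p$. Hence $z\le2(c_K+1)$.

On each of the $K^d$ small boxes, $|\langle u_i,t\rangle_B|\le K^{d/2}\sqrt{c_K+1}$. So all the numbers $\langle\bar u,t\rangle_B$ have the majority sign and absolute value at least $1-O(1/p)$. For large $p$, a multiple of $\bar u$ is $K$-coherent with cost at most $c_K-1/64$, in the design with $2H$ and $p\eta$. By the definition of $c_K$, this is not attainable. ∎

### 5.2 A common sign in many boxes

Weak recovery controls only the overlap on the whole cube. We now obtain control in each of arbitrarily many sub-boxes, at bounded cost.

**Lemma 5.3.** *The limit $c_\infty=\lim_{K\to\infty}c_K$ is finite.*

*Proof.* Call a vector *$\varepsilon$-optimal* if it is $1$-coherent with cost at most $c_1+\varepsilon$. Let $j(\varepsilon)$ be the largest attainable number of $\varepsilon$-optimal vectors at pairwise distances at least $1$. This integer is positive and monotone in $\varepsilon$, and Lemma 5.2 bounds it for small $\varepsilon$. So it equals a constant $j$ for all small $\varepsilon$.

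In every design, whp,
$$\text{any two $2\varepsilon$-optimal vectors are at distance at least $2$ or at most $4\sqrt\varepsilon$.} \tag{5.1}$$
Indeed, if $\|u-u'\|<2$, then $u$ and $u'$ receive the same sign whenever both coherence conditions hold. Their midpoint is then $1$-coherent, with tolerance $2\eta$ and cost at most $c_1+2\varepsilon-\|u-u'\|^2/4$. Whp no such vector has cost below $c_1-2\varepsilon$.

Put $A=2j(c_1+1)+1$. There is $\theta\in(0,1)$, depending only on $j$, with this property: for any $j!$ points of $\mathbb R^j$ of norm at least $1/2$, some unit vector has inner product at least $\theta$ in absolute value with each of them. A random unit vector and a union bound prove this.

Fix $K\ge2$. Set $\delta_1=\theta/4$, and choose an integer $D\ge64A^2K^d/\delta_1^2$. For $0\le r\le D$, the boxes of side $K^{-r}$ in $Q_0$ are said to have *level* $r$. Finally, take $\varepsilon$ and then $\delta$ sufficiently small in terms of these constants.

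*The overlaps are deterministic up to a permutation.* Take a design in which $j$ vectors as in the definition of $j(\varepsilon)$ exist with probability bounded away from zero, and select them from the data. By (5.1), we may assume that their pairwise distances are at least $2$.

Their overlaps with $s$ on the level-$D$ boxes range over a bounded set. Along a subsequence, there are therefore deterministic points $g(B)\in\mathbb R^j$ such that, with probability bounded away from zero, the vectors exist and
$$|\langle u_i,s\rangle_B-g_i(B)|\le\delta\quad\text{for all $i$ and all level-$D$ boxes $B$.}$$

Apply Proposition 4.2, with $\mathcal A$ encoding coherence, costs and distances, and $\mathcal B$ encoding the last display. Divide the resulting vectors by $1-\delta$. In the new design there are, whp, $2\varepsilon$-optimal vectors $u'_1,\dots,u'_j$ at pairwise distances at least $1$, whose overlaps with $s$ are within $O(\delta)$ of $g$.

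These vectors may depend on $s$. Now select $2\varepsilon$-optimal vectors $v_1,\dots,v_j$ at pairwise distances at least $1$ *from the data alone*, setting them to zero if none exist. Since $j(2\varepsilon)=j$, whp each $u'_i$ is at distance less than $1$ from some $v_{\pi(i)}$. By (5.1), that distance is at most $4\sqrt\varepsilon$, and $\pi$ is a permutation.

On a level-$D$ box, the distance between $u_i'$ and $v_{\pi(i)}$ is at most $4\sqrt\varepsilon K^{Dd/2}$. Thus, whp, some permutation $\pi$ satisfies
$$\Big|\big(\langle v_{\pi(i)},s\rangle_B\big)_{i\le j}-g(B)\Big|\le\delta_1 \tag{5.2}$$
for all level-$D$ boxes. Extend $g$ to the lower levels by averaging. Then (5.2) holds at every level.

*Choosing a box.* From (5.2), we have $|g(Q_0)|\ge3/4$, and the mean of $|g|^2$ at each level is at most $A$. The values of $g$ along a uniformly random chain of nested boxes form a martingale. So, for some $r<D$, its increment from level $r$ to level $r+1$ has mean square at most $A/D$. Among the boxes $Q$ of level $r$:

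- a fraction at least $1/(16A)$ have $|g(Q)|\ge1/2$, by Cauchy–Schwarz;
- a fraction at most $K^dA/(D\delta_1^2)\le1/(64A)$ have a child $B$ with $|g(B)-g(Q)|>\delta_1$;
- a fraction at most $1/(64A)$ have $\mathbb E\sum_i\|v_i\|_Q^2>64A^2$.

Along a subsequence, fix a box $Q$ in the first class and outside the other two. Choose a unit vector $\xi$ whose inner product with every coordinate permutation of $g(Q)$ is at least $\theta$ in absolute value. Put
$$v=\frac2\theta\sum_i\xi_iv_i .$$
By (5.2), whp the overlaps of $v$ with $s$ on the children of $Q$ have a common sign and absolute value at least $1$. Since $v$ depends only on the data, it is $K$-coherent on $Q$ whp. Its cost on $Q$ is at most $512A^2/\theta^2$ with probability at least $1/2$. Rescaling $Q$ to $Q_0$ gives $c_K\le512A^2/\theta^2$, and this bound does not depend on $K$. ∎

### 5.3 Matching adjacent lists

The next statement concerns the original model at intensity $\lambda_1$. For a length $L_0$, associate the block $L_0(x+[0,1)^d)$ with each *site* $x\in\mathbb Z^d$. Local rules may use independent random marks on the vertices.

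**Proposition 5.4 (Finite-size criterion).** *There are integers $j,\rho$ such that for every $\zeta>0$ there are a length $L_0$ and a translation-covariant rule with the following properties. From the graph within $\rho$ blocks of $x$, the rule computes:*

- *real weights $u_{x,i}(v)$, for $i\in[j]$ and the vertices $v$ in block $x$;*
- *a map $\pi_{xx'}:[j]\to[j]$ for each neighbor $x'$ of $x$.*

*Put $\tau_x(i)=\operatorname{sgn}\sum_vu_{x,i}(v)\sigma_v$. Call $x$ good if*
$$\tau_{x'}(\pi_{xx'}(i))=\tau_x(i)\ne0\quad\text{for all $i$ and all neighbors $x'$.}$$
*Then each site is good with probability at least $1-\zeta$.*

It is essential that $j$ and $\rho$ do not depend on $\zeta$.

*Proof.* Fix $K$ with $c_K\ge c_\infty-1/64$. Consider the $(2r+1)^d$ unit boxes centered on $Q_0$. Call $u$ an *$(r,c)$-vector* if:

- it has cost at most $c$ on each of these unit boxes; and
- it is certain that its overlaps on all their sub-boxes of side $1/K$ are either all at least $1$ or all at most $-1$.

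*Existence.* For every $r$ and every $c>c_\infty$, the existence of an $(r,c)$-vector is attainable. To see this, choose $c'\in(c_\infty,c)$, a power of two $M>2r+1$, and an integer $D>c'M^d/(c-c')$. A $KM^D$-coherent vector of cost at most $c'$ is attainable.

Divide $Q_0$ repeatedly into $M^d$ children. If a box has cost at most $c'$ and one child has cost above $c$, then another child has cost smaller than that of the box by at least $(c-c')/M^d$. Costs are nonnegative, so this descent stops in fewer than $D$ steps. It stops at a box all of whose children have cost at most $c$. There are finitely many candidate boxes, so along a subsequence one of them occurs with probability bounded away from zero. Rescale its children to unit boxes.

*The number of vectors stabilizes.* For $0\le p\le j_K$, put $r_p=j_K-p$. Choose strictly increasing numbers $c^{(p)}\in(c_\infty,c_\infty+1/64]$ and strictly decreasing numbers $\Delta_p\in[1/2,1]$. Let $N_p$ be the largest attainable number of $(r_p,c^{(p)})$-vectors whose pairwise distances on $Q_0$ are at least $\Delta_p$.

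The sequence $N_p$ is nondecreasing. Existence and Lemma 5.2 give $1\le N_p<j_K$. Hence $N_p=N_{p+1}=:j$ for some $p<j_K$.

Apply Proposition 4.2 with no constraint in statement 2, and rescale the vectors slightly. We obtain a design in which, whp, there are $j$ vectors that are $(r_p,c^{(p+1)})$-vectors and have pairwise distances at least $\Delta_{p+1}$ on $Q_0$. Select them from the data. Translating this rule gives a list $u_{x,1},\dots,u_{x,j}$ at each $x\in\mathbb Z^d$.

*Matching.* Let $x'$ be a neighbor of $x$, and work in the union of their two windows. Whp the $j+1$ vectors
$$u_{x,i},\ u_{x',1},\dots,u_{x',j}$$
are all $(r_{p+1},c^{(p+1)})$-vectors centered at $x'$. Since $N_{p+1}=j$, whp the first is at distance less than $\Delta_{p+1}\le1$ from one of the others on $x'+Q_0$. Define $\pi_{xx'}(i)$ to be the index of a nearest one.

The overlaps of these two vectors with $s$ on $x'+Q_0$ differ by less than $1$, and whp both have absolute value at least $1$. They therefore have the same sign. Since $r_p\ge1$, this is whp also the sign of $\langle u_{x,i},s\rangle_{x+Q_0}$. We use the restriction of $u_{x,i}$ to the probes of $x+Q_0$ as the weights, giving other vertices weight zero. Then each site is good whp along the design.

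Finally, we realize the probed model inside the model of intensity $\lambda_1$. Split the vertices into a background of intensity $\beta$ and a spare process, and choose one spare point in each cell. Since $\sup\beta<\lambda_1$ and $\ell\ge m$, whp all the cells needed at a given site have a spare point. If they do not, use arbitrary outputs. A sufficiently late term of the design, with $L_0=m\ell$, proves the proposition. ∎

## 6 Phase I: Proof of Theorem 2.4

We return to the original length scale. For a region $\Lambda$, we now write
$$\langle y,y'\rangle_\Lambda=\frac1{\lambda|\Lambda|}\sum_{v\in V\cap\Lambda}y_vy'_v,\qquad\|y\|_\Lambda^2=\langle y,y\rangle_\Lambda .$$

### 6.1 The genie-aided means

For $R>0$, consider the $\sigma$-field generated by all positions, all edges and the labels outside $[-R,R]^d$. Let $\mathcal T$ be the intersection of these $\sigma$-fields. Then $h_v=\mathbb E[\sigma_v\mid\mathcal T]$.

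**Lemma 6.1.** *Let $\Lambda$ run through growing rectangles of a fixed shape.*

1. *In $L^1$, we have $\|h\|_\Lambda^2\to q(\lambda)$ and $\langle|h|,1\rangle_\Lambda\to2\alpha^*(\lambda)-1$.*
2. *We have $\mathbb E\sum_{u,v\in V\cap\Lambda}\operatorname{Cov}(\sigma_u,\sigma_v\mid\mathcal T)^2=o(|\Lambda|^2)$.*
3. *If $y$ has entries in $[-1,1]$ and depends only on positions, edges and independent randomness, then $\langle y,\sigma-h\rangle_\Lambda\to0$ in $L^1$.*

*Proof.* The variable $h_v^R$ depends only on the labeled graph within distance $R+1$ of $v$ in each coordinate. Statement 1 follows from the law of large numbers for such local functions, together with $\mathbb E^0(h_0^R-h_0)^2\to0$.

If $\|u-v\|_\infty>R$, then
$$\operatorname{Cov}(\sigma_u,\sigma_v\mid\mathcal T)=\mathbb E[(h_u^R-h_u)\sigma_v\mid\mathcal T].$$
The square of this is at most $\mathbb E[(h_u^R-h_u)^2\mid\mathcal T]$. The expected number of other pairs is $O(R^d|\Lambda|)$ for $R\ge1$. Letting $\Lambda$ and then $R$ grow proves statement 2. Statement 3 follows by computing the conditional variance given $\mathcal T$ and applying Cauchy–Schwarz. ∎

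### 6.2 Carrying one sign across the cube

The maps in Proposition 5.4 may give different answers along different paths, and the observer does not know which sites are good. The next lemma handles both difficulties.

**Lemma 6.2.** *Take $\zeta$ sufficiently small in Proposition 5.4. For every cube $\mathbb L$ of $N^d$ sites, there are indices $i(x)$, computed from the maps $\pi_{xx'}$ within $\mathbb L$, and a random sign $\tau$ with the following property. For a sub-cube $B$, put*
$$\tau_B=\operatorname{sgn}\sum_{x\in B}\tau_x(i(x)).$$
*Then*
$$\lim_{w\to\infty}\ \limsup_{N\to\infty}\ \max_{B\text{ of side }w}\mathbb P(\tau_B\ne\tau)=0 .$$

*Proof.* Distances are in the $\ell^\infty$ norm. A set is *$*$-connected* if it is connected through steps of distance one. For $S\subset\mathbb L$, call a site $x$ *$S$-clear* if every nonempty $*$-connected set $\Gamma\subset\mathbb L$ with $\operatorname{dist}(x,\Gamma)\le|\Gamma|$ satisfies $|\Gamma\cap S|<|\Gamma|/j$. In particular, $x\notin S$.

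*Clear sites are connected.* Suppose that $x$ and $x'$ are clear for each of $S_1,\dots,S_j$. We claim that a nearest-neighbor path in $\mathbb L$ joins them and avoids $\bigcup_iS_i$.

Otherwise, this union contains a minimal set $\Gamma$ separating $x$ from $x'$. A minimal vertex set separating two sites in a lattice cube is $*$-connected [24]. If both sites were farther than $|\Gamma|$ from $\Gamma$, the bounding box of $\Gamma$ would miss both and have all sides shorter than $N$. Its complement is connected because $d\ge2$, which is a contradiction. So $\Gamma$ is within distance $|\Gamma|$ of one of the two sites. Some $S_i$ contains at least a $1/j$ fraction of $\Gamma$, contradicting clearness.

*Most sites are clear.* Let $S^*$ be the set of sites that are not good. There are at most $C^g$ choices of a $*$-connected set of size $g$ within distance $g$ of $x$, together with a subset of it. Goodness has a dependence range determined by $\rho$. Hence the probability that a set of size $g$ prevents $x$ from being $S^*$-clear is at most $\vartheta^g$, where $\vartheta\to0$ as $\zeta\to0$. Fix $\zeta$ so that $\vartheta\le1/(100j^2)$.

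For fixed $g_0$, failures caused by sets of size at most $g_0$ form a finite-range dependent field of density at most $2\vartheta$. Larger sets contribute density at most $2\vartheta^{g_0+1}$. Apply Chebyshev's inequality to the first part and Markov's inequality to the second, and then let $g_0$ grow. We find that in a sub-cube of side $w$,
$$\mathbb P\big(\text{more than a fraction $4\vartheta$ of its sites are not $S^*$-clear}\big)\to0 \tag{6.1}$$
as $w\to\infty$, uniformly in the sub-cube and in $N\ge w$.

*Choosing the indices.* Define a graph on the nodes $\mathbb L\times[j]$ as follows. For $x\ne x'$, join $(x,i)$ to $(x',i')$ if, for every $S$ for which both sites are $S$-clear, some path from $x$ to $x'$ avoids $S$ and its composed maps send $i$ to $i'$. Regard these edges as undirected. This graph is determined by the maps. An edge between nodes at $S^*$-clear sites implies $\tau_x(i)=\tau_{x'}(i')\neq0$.

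Every node $(x,i)$ has a neighbor at every other site $x'$. If not, choose for each $i'$ a set $S_{i'}$ witnessing that $(x',i')$ fails the condition. A path avoiding all $j$ sets sends $i$ to some $i'$, which is a contradiction.

Mader's theorem states that a graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph [16]. Choose such a subgraph $\mathcal H$, with $\kappa=\lfloor(N^d-1)/4\rfloor$. By (6.1), whp fewer than $\kappa/j$ nodes lie at sites that are not $S^*$-clear. Removing them leaves $\mathcal H$ connected, so its remaining nodes share one sign. Call this sign $\tau$, and set $\tau=1$ on the exceptional event.

For each site $x$, let every node of $\mathcal H$ vote for one of its neighbors at $x$, or for itself if it lies at $x$. Let $i(x)$ be the winner. It receives at least $\kappa/j$ votes, so at least one comes from an $S^*$-clear site. Thus $\tau_x(i(x))=\tau$ at every $S^*$-clear $x$. Applying (6.1) to $B$ finishes the proof. ∎

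### 6.3 Removing the genie

**Lemma 6.3.** *Let $\lambda_c<\lambda_1<\lambda$ and $\varepsilon>0$. For every sufficiently large cube $\Lambda$, there is a randomized estimator $y$, computed from the graph in $\Lambda$ and with entries in $[-1,1]$, such that*
$$\mathbb E\min_{\tau=\pm1}\|y-\tau\sigma\|_\Lambda^2\le1-\frac{\lambda_1}{\lambda}q(\lambda_1)+\varepsilon .$$

*Proof.* Split the vertices at random into a *base* process of intensity $\lambda_1$ and an *extra* process. Let $Y$ be the base graph in $\Lambda$, together with its random marks. Apply Lemma 6.2 to a largest cube of sites whose rules use only $Y$. Group the sites into cubes $B$ of side $w$, and identify each $B$ with the corresponding region. These regions cover all but $o(|\Lambda|)$ of the volume.

Let $[\sigma_B]$ denote the base labels in $B$ up to a common flip. Given $Y$, the sign $\tau_B$ is an odd function of these labels. So for each base vertex $v\in B$, the product $\sigma_v\tau_B$ is a function of $Y$ and $[\sigma_B]$.

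Generate the extra process in $B$ as an initial segment, of Poisson length, of an infinite i.i.d. list. Let $Z_B$ record the positions of the first $M$ listed points, their mutual edges, and their edges to the base vertices in $B$. Writing $\mathsf H$ for entropy, we claim that
$$\mathsf H\big([\sigma_B]\mid Z_B,\text{ base positions in }B\big)\to0\qquad\text{as }M\to\infty. \tag{6.2}$$
Indeed, take two vertices of $B$ within distance $1/2$. Among the listed points visible to both, the fraction adjacent to both tends to $(a^2+b^2)/2$ if their labels agree, and to $ab$ otherwise. This is the common-neighbor test of [1, 13]. Chains of listed points therefore determine $[\sigma_B]$ almost surely in the limit. Martingale convergence and dominated convergence give (6.2).

Call $Z_B$ *available* if $B$ has at least $M$ extra vertices. In that case, the observer can obtain it by ordering those vertices at random. Availability has a constant probability $p>0$, independently of the lists, the base process and the other cubes.

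Order the cubes. Let $\mathcal D_B$ consist of $Y$, the availability indicators of the earlier cubes, and their available records. Define
$$y_v=\mathbb E[\sigma_v\tau_B\mid\mathcal D_B]$$
for base vertices $v\in B$, and set $y_v=0$ for all other vertices.

Let $\Xi$ consist of the sign $\tau$ from Lemma 6.2 and the labels of the base vertices of $\Lambda$ within distance one of its boundary. The chain rule for mutual information gives
$$p\sum_BI(\Xi;Z_B\mid\mathcal D_B)\le\mathsf H(\Xi\mid Y)=o(|\Lambda|).$$
Also,
$$I(\Xi;[\sigma_B]\mid\mathcal D_B)\le I(\Xi;Z_B\mid\mathcal D_B)+\mathsf H([\sigma_B]\mid Z_B,\mathcal D_B).$$
For fixed $w$, the average over $B$ of the left side therefore tends to zero when $|\Lambda|\to\infty$ and then $M\to\infty$.

For a base vertex $v\in B$, write
$$
\begin{aligned}
y_v-\tau\sigma_v={}&\big(y_v-\mathbb E[\sigma_v\tau_B\mid\mathcal D_B,\Xi]\big)+\mathbb E[\sigma_v(\tau_B-\tau)\mid\mathcal D_B,\Xi]\\
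&+\tau\big(\mathbb E[\sigma_v\mid\mathcal D_B,\Xi]-\sigma_v\big).
\end{aligned}
$$
We bound the expected sum of squares of each term, divided by $\lambda|\Lambda|$.

For the first term, Pinsker's inequality bounds the expected maximum square over $v\in B$ by $2I(\Xi;[\sigma_B]\mid\mathcal D_B)$. The term is bounded, and the number of vertices in $B$ has a fixed finite second moment. Its contribution therefore vanishes in the limits just described.

The contribution of the second term vanishes when $|\Lambda|\to\infty$ and then $w\to\infty$, uniformly in $M$. This follows from Jensen's inequality, Cauchy–Schwarz and Lemma 6.2.

For the third term, the labels in $\Xi$ separate the interior of $\Lambda$ from the rest of the base graph. Given $Y$ and these labels, the mean square error is therefore at most that of the genie in the base model. This term contributes at most $(\lambda_1/\lambda)(1-q(\lambda_1))$.

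The remaining vertices contribute $1-\lambda_1/\lambda+o(1)$. Choose $w$, then $M$, then $\Lambda$ large, and apply the triangle inequality in $L^2$. ∎

*Proof of Theorem 2.4.* Let $\Lambda=[0,n^{1/d}]^d$. By continuity of $q$ and Lemma 6.3, there are estimators $y$ with
$$\mathbb E\min_\tau\|y-\tau\sigma\|_\Lambda^2\le1-q(\lambda)+o(1).$$
For either sign $\tau$,
$$\|y-\tau\sigma\|_\Lambda^2=\|y-\tau h\|_\Lambda^2+\|\sigma\|_\Lambda^2-\|h\|_\Lambda^2-2\tau\langle y,\sigma-h\rangle_\Lambda .$$
Lemma 6.1 now gives $\mathbb E\min_\tau\|y-\tau h\|_\Lambda^2\to0$. The entries are bounded, so $\mathbb E\|yy^{\mathsf T}-hh^{\mathsf T}\|_F^2=o(n^2)$. Conditional expectation minimizes mean square error, and therefore
$$\mathbb E\big\|\mathbb E[hh^{\mathsf T}\mid G_n]-hh^{\mathsf T}\big\|_F^2=o(n^2).$$
By statement 2 of Lemma 6.1 and Jensen's inequality, we may replace $\mathbb E[hh^{\mathsf T}\mid G_n]$ here by $\mathbb E[\sigma\sigma^{\mathsf T}\mid G_n]$. ∎

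## 7 Phase II: Proof of Theorem 2.2

We first analyze Algorithm 2, which is a variant of the multiscale scheme in [3]. Suppose the sites of a grid of side $N$ have hidden signs $\tau_x$. Call an edge *wrong* if $J_{xx'}\ne\tau_x\tau_{x'}$.

**Lemma 7.1.** *For every $\varepsilon>0$ there is $\zeta_0>0$ with the following property. Suppose each edge is wrong with probability at most $\zeta_0$. Suppose also that the restrictions of $(\tau,J)$ to any two sets of sites at $\ell^\infty$ distance at least two are independent. Then, whp as $N\to\infty$, the output of $\texttt{Synchronize}$ agrees with $\tau$ or with $-\tau$ at all but $\varepsilon N^d$ sites.*

*Proof.* Give a block $X$ the hidden sign $\tau'_X$, defined as the majority of $g_x\tau_x$ over $x\in X$. The pair $(\tau',J')$ inherits the independence assumption.

Suppose that two adjacent blocks together contain no pair of wrong edges at distance at least two. Then they contain at most $C_d$ wrong edges, where $C_d$ depends only on $d$. By the choice of $g$, the product $g\tau$ changes sign across at most $2C_d$ edges of each block.

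In a lattice rectangle of bounded aspect ratio, a set of $z$ sites occupying at most half the rectangle has at least $cz^{(d-1)/d}$ boundary edges. Hence $g_x\tau_x=\tau'_X$ outside a number of sites bounded in terms of $d$. The common face has at least $D_0^{d-1}$ edges, so its majority vote is correct when $D_0$ is large.

The error probabilities at successive levels therefore satisfy $\zeta_{r+1}\le C\zeta_r^2$. For small $\zeta_0$, they sum to at most $2\zeta_0$.

If a block contains no wrong edge, then $\tau_x=g_x\tau'_X$ throughout it. A site is thus decoded correctly, relative to the sign of the top block, unless one of its ancestor blocks contains a wrong edge. The fraction of sites affected at level $r$ has mean at most $C\zeta_r$. For fixed $r$ this fraction concentrates, by finite-range dependence. The levels above $r_0$ have total mean at most $C\sum_{r>r_0}\zeta_r$. Apply Markov's inequality to these levels and let $r_0\to\infty$. The lemma follows when $2C\zeta_0<\varepsilon/2$. ∎

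*Proof of Theorem 2.2.* Theorem 2.3, proved in Section 8, and monotonicity show that $\alpha^*>1/2$ and $q>0$ on $(\lambda_c,\infty)$. In particular, $\alpha^*(\lambda-)>1/2$.

Choose a continuity point $\lambda'\in(\lambda_c,\lambda)$ of $q$ with $(\lambda'/\lambda)\alpha^*(\lambda')>\alpha$. The kept vertices form the model of intensity $\lambda'$. We use that model for $h$ and for the normalization of inner products.

As $L\to\infty$, the cap on the number of vertices in a given window holds whp. When it holds,
$$\|y^x(y^x)^{\mathsf T}-hh^{\mathsf T}\|_F\le2\|\Sigma^x-hh^{\mathsf T}\|_F .$$
For Euclidean norms, $|y-h|^2|y+h|^2\le2\|yy^{\mathsf T}-hh^{\mathsf T}\|_F^2$. Theorem 2.4 therefore implies that $\min_\tau\|y^x-\tau h\|_{W_x}\to0$ in probability.

The entries of $y^x$ lie in $[-1,1]$, because $y^x(y^x)^{\mathsf T}\preceq\Sigma^x$. Define $\tau_x=\operatorname{sign}\langle y^x,\sigma\rangle_{W_x}$. Since $q(\lambda')>0$, Lemma 6.1 gives
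$$\|y^x-\tau_xh\|_{W_x}\to0\quad\text{in probability}. \tag{7.1}$$
Applying (7.1) on the overlap of two adjacent windows shows that $J_{xx'}=\tau_x\tau_{x'}$ whp. On the corner $U_x$, it gives
$$\tau_x\langle\operatorname{sign}y^x,\sigma\rangle_{U_x}\ge\langle|h|,1\rangle_{U_x}-2\langle|y^x-\tau_xh|,1\rangle_{U_x}-o_{\mathbb P}(1)=2\alpha^*(\lambda')-1-o_{\mathbb P}(1).$$

Call $U_x$ *accurate* if $\tau_x\operatorname{sign}(y^x_v)=\sigma_v$ for at least $(\alpha^*(\lambda')-\varepsilon)\lambda'L^d$ of its kept vertices. Fix $L$ so large that each corner is accurate with probability at least $1-\varepsilon$, and each edge is wrong with probability at most $\zeta_0$.

The variables $\tau_x$ and $J_{xx'}$, and the accuracy of $U_x$, depend only on the labeled graph in the corresponding windows. Windows at index distance at least two are disjoint. By Lemma 7.1 and the law of large numbers, whp the output agrees with $\sigma$ or with $-\sigma$ on at least
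$$(1-3\varepsilon)(\alpha^*(\lambda')-\varepsilon)\lambda'n$$
vertices. Since $|V_n|=(1+o(1))\lambda n$ whp, a small enough $\varepsilon$ proves the theorem. ∎

*Proof of Corollary 2.5.* Take $w=2L$ and use the windows indexed by $\mathbb Z^2\times\{0\}^{d-2}$. The preceding proof applies, with Lemma 7.1 used in dimension two. ∎

## 8 Impossibility: Proof of Theorem 2.3

Let $\widehat\sigma$ be any estimator, and let $\Lambda=[0,n^{1/d}]^d$. By Lemma 6.1,
$$|\langle\widehat\sigma,\sigma\rangle_\Lambda|\le|\langle\widehat\sigma,h\rangle_\Lambda|+o_{\mathbb P}(1)\le2\alpha^*(\lambda)-1+o_{\mathbb P}(1).$$
The left side equals $(2\operatorname{Agr}(\widehat\sigma,\sigma)-1)|V_n|/(\lambda n)$, and $|V_n|/(\lambda n)\to1$ in probability. ∎

## 9 Further related work

The exact recovery theory of [13] has been extended to more general observations, communities and kernels [6, 10, 11, 12], and to algorithms that avoid discretizing space [15]. These results concern logarithmic degree. Bernard and Lachièze-Rey [7] study distinguishability and recovery in a spatial model with vertex weights. The information-percolation bounds of Abbe and Boix [2] and of Polyanskiy and Wu [21] give impossibility conditions for weak recovery on general graphs.

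The closest algorithmic results concern lattices and amenable graphs. Abbe, Massoulié, Montanari, Sly, and Srivastava [3] solve synchronization on grids at sufficiently low noise. El Alaoui and Montanari [9] show that local algorithms are nearly optimal when a small fraction of the labels is revealed. El Alaoui [8] treats $\mathbb Z_2$-synchronization with side information that preserves the sign symmetry, and uses local estimates followed by multiscale synchronization. Algorithm 1 has the same architecture. Our contribution is to prove that it succeeds throughout $\lambda>\lambda_c$ on the original data.

Several ingredients have precedents. Lemma 4.1 is related in spirit to the decoding thresholds of Tillich and Zémor [23], and to the variance bounds of Aldous [4] for increasing processes. The chain-rule argument in Lemma 6.3 is a spatial version of the pinning method of Montanari [18]. Its comparison of surface and volume also underlies [9]. Sprinkling and finite-size criteria come from percolation theory [5, 14].

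## 10 Conclusions and future directions

For two symmetric communities in a cube, with $d\ge2$ and $a,b\in(0,1)$, the sparse GSBM has no interval of intensities on which weak recovery is possible but computationally hard. Outside a countable set of intensities above the threshold, the optimal accuracy is that of the genie.

The proof uses the standard requirement that recovery succeed with probability tending to one. We have not shown that $\alpha^*(\lambda)>1/2$ implies $\lambda\ge\lambda_c$. That would identify weak recovery with information flow from infinity. We have also not shown that periodic boundary conditions leave the threshold unchanged.

With three or more communities, an approximate estimate need not determine a unique relabeling, so the gap between the two signs used in Section 5 needs a substitute. Finally, our compactness arguments give no rate. It would be useful to bound the window size $L$ in terms of $\lambda-\lambda_c$.
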